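# Generic heterogeneous memory halves the sharp time of approximate control of multidimensional viscoelastic bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar wave equation with a memory kernel $M(x,t)$ which multiplies the elliptic operator, in a smooth bounded region of dimension $d\ge2$. The control acts on an arbitrary open part of the boundary. Let $L$ be the time needed by the waves to fill the region. Without memory, the sharp time of approximate controllability is $2L$. We prove that it is $L$ for a Baire generic smooth kernel, and also for a generic smooth kernel whose relaxation function is completely monotone. For these kernels, every motion prescribed in a bounded time interval, at a positive delay behind the first wave front, is an $L^2$ limit of controlled motions.

For the Laplacian we also give explicit examples. Finitely many small inclusions of a generalized Maxwell solid with at least three relaxation times bring the control time as close to $L$ as we wish.

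## 1 Introduction

We are concerned with the boundary control of the equation

$$w_{tt}=2cw_t+Aw+\int_0^tM(x,t-s)Aw(s)\,ds,\qquad Aw=\nabla\cdot(a(x)\nabla w)+q(x)w. \tag{1.1}$$

The region $\Omega\subset\mathbb R^d$ is bounded and connected, with smooth boundary. We assume that $a\in C^\infty(\bar\Omega)$ is positive, $q\in C(\bar\Omega)$ is real and $c\in\mathbb R$. The system is at rest for $t\le 0$, and the control $f$ acts on a nonempty open set $\Gamma\subseteq\partial\Omega$:

$$w=f\ \text{ on }\Gamma,\qquad w=0\ \text{ on }\partial\Omega\setminus\Gamma .$$

This is the system of Pandolfi [P1], except that the kernel may depend on $x$. Equations of this form govern the pressure in a heterogeneous viscoacoustic medium. The case $M=0$ is the *telegraph equation*.

The system is *approximately controllable at time $T$* if the states $(w(T),w_t(T))$ produced by $f\in L^2(\Gamma\times(0,T))$ are dense in $L^2(\Omega)\times H^{-1}(\Omega)$. The infimum of these times is the *sharp time*.

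We measure the length of paths in the travel time metric $a^{-1/2}|dx|$. Let $\ell(x)$ be the distance from $x$ to $\Gamma$ within $\Omega$, and put

$$\Omega_T=\{x\in\Omega:\ \ell(x)<T\},\qquad L=\sup_\Omega\ell .$$

Memory does not change the speed of the front: $w(x,t)=0$ for $t<\ell(x)$. So no kernel gives a sharp time smaller than $L$. The sharp time of the telegraph equation is $2L$ (see [T, LL]).

It is shown in [P1], for $d\le3$, that a kernel independent of $x$ leaves the sharp time of *exact* controllability unchanged, and this is related there to the equality of the speeds. One may then expect that memory never accelerates control. We prove that for approximate controllability it does, by the largest possible factor.

We consider two complete metrizable spaces of kernels:

- $\mathcal K$ is the space of the real functions in $C^\infty(\bar\Omega\times[0,\infty))$, with its usual topology;
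- $\mathcal K_+$ is the closed subset of the kernels whose relaxation function $1+\int_0^tM(x,s)\,ds$ is completely monotone in $t$ for every $x$.

The class $\mathcal K_+$ contains the Maxwell, Zener and generalized Maxwell materials with smooth parameters.

**Theorem 1.** *Let $d\ge2$ and let $\mathcal X$ be either $\mathcal K$ or $\mathcal K_+$. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal X$ such that the following holds for every $M\in\mathcal G$, every nonempty open $\Gamma$ and every $T>0$. The control ranges over $C_c^\infty(\Gamma\times(0,\infty))$.*

*(a) For every $N$, the vectors $(w(T),w_t(T),\dots,\partial_t^Nw(T))$ are dense in $L^2(\Omega_T)^{N+1}$. In particular, Eq. (1.1) is approximately controllable at time $T$ if and only if $T\ge L$.*

*(b) For every $\varepsilon>0$, the restrictions of the solutions to*
$$Q=\{(x,t):\ x\in\Omega,\ \ell(x)+\varepsilon<t<T\}$$
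*are dense in $L^2(Q)$.*

No geometric condition is imposed on $\Gamma$, and the target in (b) need not satisfy any equation.

The set $\mathcal G$ comes from Baire's theorem. The next result exhibits the same acceleration in explicit composites. We recall that the resolvent kernel $R$ of $M$ is defined by $R+M+M\star R=0$, where $\star$ is convolution in time.

**Theorem 2.** *Let $d\ge2$, $a=1$, $q=0$, $c=0$. Let $m(t)$ have the resolvent kernel $\sum_{j=1}^nr_je^{-\gamma_jt}$, with $n\ge3$, $r_j>0$ and distinct $\gamma_j>0$. For every nonempty open $\Gamma$ and every $T>L$ there is $h>0$ with the following property.*

*Let $X\subset\Omega$ be a finite set such that every point of $\Omega$ is at distance at most $h$ from $X$, within $\Omega$. Let $D$ be the union of the balls of radius $\epsilon$ centered at the points of $X$. Then, for all sufficiently small $\epsilon$, Eq. (1.1) with $M=\mathbf 1_D(x)m(t)$ is approximately controllable at time $T$.*

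The mechanism is best seen in the dual problem. Boundary observations on $(0,T)$ determine an elastic wave only in a double cone, which reaches the depth $T/2$ at the time $T/2$. A viscoelastic grain which lies in this cone keeps a record of its earlier motion. When $d\ge2$ the observed region surrounds the grain, and the record can be read. The grain then acts as a new observer, active from time zero. Repeating the argument we reach the depths $3T/4$, $7T/8$, and so on.

The results concern approximate controllability only, and give no estimate of its cost.

**Notations.** Functions of time are extended by zero to $t<0$. We write $B(x,r)$ for a Euclidean ball and $B_r=B(0,r)$. The travel time distance within an open set $V$ is $d_V$. We extend $a$ to a smooth function on $\mathbb R^d$, bounded with its derivatives and with a positive lower bound, and we extend $q$ by zero. The constant $C$ may change from line to line.

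### 1.1 References and known results

Most results on the controllability of (1.1) transfer exact controllability from the memoryless equation, see [K, P1] and the survey [P3]. Space dependent kernels are treated by Carleman estimates, under convexity assumptions, in [FYZ, LSY]. Unique continuation for solutions with zero initial data is studied in [BDU] and, for analytic coefficients, in [EHLN]. Recovery of the initial data is a different question, and it is there that the factor $2$ appears. To our knowledge, it has not been observed before that memory can remove this factor.

For a string and large times, memory permits the control of pairs such as temperature and flux, or stress and velocity [AP, P2]. Theorem 1(a) is a result of this kind for any number of time derivatives.

Density of the solutions among all functions is known for operators which are nonlocal in space [DSV, Z], and for the Caputo derivative [B]. In Theorem 1(b) the equation is local in space, the speed is finite, and the region is optimal.

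Our proofs use several known ideas. These are the MacCamy transformation (see [P3]), the history variable of Dafermos [D], the passage to an elliptic equation by a Gaussian transform in time [Ro], and Tataru's uniqueness theorem [T]. The main new step is Proposition 7.

### 1.2 Preliminary information

Solving (1.1) for $Aw$ and integrating by parts, we see that it is equivalent to $Pw=0$, where

$$P\phi=\phi_{tt}+b\phi_t+p\phi+K\star\phi-A\phi, \tag{1.2}$$

$$b=R(\cdot,0)-2c,\qquad p=R_t(\cdot,0)-2cR(\cdot,0),\qquad K=R_{tt}-2cR_t .$$

This is a bounded perturbation of the wave operator in the energy space. So the usual existence and regularity results hold, also when $b,p,K$ are only bounded in $x$.

Let $F\in C^\infty(\mathbb R;L^2(\Omega))$ vanish for $t<0$, and let $\phi$ solve $P\phi=F$ with $\phi=0$ on $\partial\Omega$. Then $\phi\in C^\infty(\mathbb R;H^2(\Omega))$. For smooth controls, Green's formula gives

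$$\int_\Omega (F\star w)(T)\,dx=-\int_\Gamma (f\star a\,\partial_\nu\phi)(T)\,d\Gamma . \tag{1.3}$$

The energy estimate for $\phi$ with the weight $e^{-2\tau(t+\ell(x))}$ is uniform in $\tau>0$. Letting $\tau\to\infty$, we see that if $F=0$ for $t<T-\ell(x)$ then $\phi=0$ there. Together with (1.3), this gives the property $w=0$ for $t<\ell(x)$ stated above.

We call $M$ a *Prony kernel* if $R$ is a finite sum $\sum r_j(x)e^{-\gamma_jt}$, with $\gamma_j\ge0$ and $r_j\in C^\infty(\bar\Omega)$.

**Lemma 3.** *The map $M\mapsto R$ is a homeomorphism of $\mathcal K$. We have $M\in\mathcal K_+$ if and only if $R(x,\cdot)$ is completely monotone for every $x$. For $\mathcal X=\mathcal K$ and for $\mathcal X=\mathcal K_+$, the Prony kernels which belong to $\mathcal X$ are dense in $\mathcal X$.*

The proof is in Appendix 6.1.

## 2 Analyticity in time

Suppose that a solution vanishes in a small ball, and that the equation holds in a window of time. We show that the solution is analytic in time in the middle of the window. The past of the solution is arbitrary, and the length of the window does not depend on the kernel.

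**Lemma 4.** *Let $\mathcal O\subset\mathbb R^d$ be bounded, open and connected, let $\omega\subset\mathcal O$ be a ball and let $\mathcal O'\Subset\mathcal O$ be open. There exist $\Lambda>1$ and $\theta>0$, depending only on these sets, on $\inf a$ and on $\|a\|_{C^2}$, with the following property.*

*Let $\varrho^{\theta}\ge e^{72}$ and suppose that*
$$|b|,|p|,|q|\le B,\qquad |\partial_t^nK(x,t)|\le B\,n!\,\varrho^{-n}\quad(x\in\mathcal O,\ t\ge0,\ n\ge0).$$
*Let $\phi\in H^2(\mathcal O\times(-\infty,t_0+\Lambda))$ vanish for $t<0$ and for $x\in\omega$, and let $P\phi=0$ for $|t-t_0|<\Lambda$. Then*

$$\|\partial_t^n\phi(t)\|_{H^1(\mathcal O')}\le C\,n!\,(6\varrho^{-\theta})^n\|\phi\|_{H^2},\qquad |t-t_0|<1,\ n\ge0. \tag{2.1}$$

*The constant $C$ depends on $B,\varrho,t_0$, but not otherwise on $b,p,K$.*

**Proof.** We may assume $\|\phi\|_{H^2}=1$.

*The weight.* Choose a smooth connected open set $W\Subset\mathcal O\times(-1,1)$, with variables $(x,y)$, which contains $\overline{\mathcal O'}\times\{0\}$ and meets $\omega\times\mathbb R$. Fix a ball $W_0\Subset W\cap(\omega\times\mathbb R)$. We use two classical facts.

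First, there is $\psi_0\in C^2(\bar W)$ which is positive in $W$, vanishes on $\partial W$ and has no critical point in $\bar W\setminus W_0$ [FI, Lemma 1.1].

Second, let $\psi$ be an increasing affine function of $e^{\mu\psi_0}$, with $\mu$ large. Then

$$\lambda^{3/2}\|e^{\lambda\psi}u\|+\lambda^{1/2}\|e^{\lambda\psi}\nabla_{x,y}u\|\le C\big\|e^{\lambda\psi}\big(u_{yy}+\nabla\cdot(a\nabla u)\big)\big\| \tag{2.2}$$

for large $\lambda$ and every $u\in H^2$ with compact support in $W\setminus\bar W_0$ [H, Ch. VIII]. The norms are those of $L^2(W)$. The number $\mu$ depends on $a$ only through $\inf a$ and $\|a\|_{C^2}$.

We fix $\vartheta\in C_c^\infty(W)$, $\delta>0$ and the affine function so that

$$\vartheta=1,\ \ \psi\ge0\ \text{ on }\mathcal O'\times(-\delta,\delta),\qquad \psi\le-3\ \text{ on }\operatorname{supp}\nabla\vartheta .$$

We put

$$C_0=\max\psi,\qquad \Lambda=3+2\sqrt{C_0+3},\qquad \theta=1/(C_0+2).$$

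*The Gaussian transform.* Multiply $\phi$ by a function of time which equals $1$ for $t\le t_0+\Lambda-1$ and vanishes near $t_0+\Lambda$. Call $v$ the product, extended by zero. Then $E=Pv$ vanishes for $|t-t_0|<\Lambda-1$, and its $L^2$ norm on unit time intervals is bounded.

For a function $g$ of time, let $g_\lambda$ be its convolution with $(\lambda/2\pi)^{1/2}e^{-\lambda t^2/2}$. This is an entire function. Fix a real $t$ with $|t-t_0|\le1$ and put

$$u_n(x,y)=(\partial_t^nv_\lambda)(x,t+iy).$$

We have $\partial_t^n(K\star v)=\sum_{l<n}K^{(l)}(0)\,\partial_t^{n-1-l}v+K^{(n)}\star v$. Hence

$$(\partial_y^2+A+ib\,\partial_y-p)u_n=\sum_{l<n}K^{(l)}(0)\,u_{n-1-l}+(K^{(n)}\star v)_\lambda-\partial_t^nE_\lambda .$$

The hypothesis on $K$ and Cauchy's inequalities on discs of radius $1$ give

$$\|u_n\|_{H^1(W)}\le Cn!\,e^{2\lambda},\qquad \|(K^{(n)}\star v)_\lambda\|\le Cn!\,\varrho^{-n}e^{\lambda},\qquad \|\partial_t^nE_\lambda\|\le Cn!\,e^{-(C_0+1)\lambda}.$$

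The functions $u_n$ vanish for $x\in\omega$, so (2.2) applies to $\vartheta u_n$. Put

$$I_n=\|e^{\lambda\psi}\vartheta u_n\|+\|e^{\lambda\psi}\nabla_{x,y}(\vartheta u_n)\|,\qquad e_n=\varrho^{-n}e^{(C_0+1)\lambda}+e^{-\lambda}.$$

For large $\lambda$ the lower order terms are absorbed, and we get

$$\lambda^{1/2}I_n\le C\Big(\sum_{l<n}l!\,\varrho^{-l}I_{n-1-l}+n!\,e_n\Big).$$

We have $\varrho^{-l}e_{n-1-l}\le\varrho e_n$ and $\sum_{l<n}l!\,(n-1-l)!\le n!$. By induction, $I_n\le n!\,e_n$ for every $n$, as soon as $\lambda^{1/2}\ge C(\varrho+1)$. Since $\partial_yu_n=iu_{n+1}$, we can take the trace at $y=0$:

$$\|\partial_t^nv_\lambda(t)\|_{H^1(\mathcal O')}\le C(n+1)!\,e_n .$$

Let $\beta=\theta\log\varrho\ge72$. For $N$ larger than some $N_0\ge2$ we obtain

$$\|\partial_t^nv_\lambda(t)\|_{H^1(\mathcal O')}\le C(n+1)!\,e^{-\beta N}\qquad\text{if } n\ge N,\quad \beta(N-1)\le\lambda\le\beta N. \tag{2.3}$$

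*Removal of the Gaussian.* Write $h=1/(2\lambda)$, so that $v_\lambda=e^{h\partial_t^2}v$. Define

$$T_N(h)=\sum_{k=0}^N\frac{(-h)^k}{k!}\,\partial_t^{2k}e^{h\partial_t^2}v,\qquad h_N=\frac1{2\beta N},\qquad S_N=T_N(h_N).$$

The Fourier multiplier of $T_N(h)$ lies between $e^{-h\xi^2}$ and $1$. So $S_N\to v$ in $L^2$. Differentiation with respect to $h$ gives

$$S_N-S_{N-1}=\frac{(-h_N)^N}{N!}\,\partial_t^{2N}e^{h_N\partial_t^2}v-\int_{h_N}^{h_{N-1}}\frac{(-h)^{N-1}}{(N-1)!}\,\partial_t^{2N}e^{h\partial_t^2}v\,dh .$$

The total weight on the right hand side is $h_{N-1}^N/N!$.

For $k\le N$ and $h\le h_{N-1}$ we have

$$\frac{h^k}{k!}(n+2k+1)!\le 6^nn!\,(36kh)^k\le 6^nn!\,2^{-k}.$$

Hence (2.3) yields, in $H^1(\mathcal O')$ and for $|t-t_0|\le1$,

$$\|\partial_t^n(S_N-S_{N-1})\|\le C6^nn!\,e^{-\beta N}\quad(N>N_0),\qquad \|\partial_t^nS_n\|\le C6^nn!\,e^{-\beta n}\quad(n>N_0).$$

For $n>N_0$ we write $v=S_n+\sum_{N>n}(S_N-S_{N-1})$ and get (2.1), since $e^{-\beta}=\varrho^{-\theta}$. For the remaining values of $n$ we start the series from $S_{N_0}$. ∎

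In particular, $\phi$ extends holomorphically from $(t_0-1,t_0+1)$ to the disc $|t-t_0|<2$. If $K$ comes from a Prony kernel, the hypothesis holds for every $\varrho$, and the extension is entire.

## 3 Preliminaries on the telegraph equation

We use Tataru's theorem in the following form ([T]; see [LL, Section 3]).

**Theorem 5.** *Let $V\subset\mathbb R^d$ be open and connected. Let $u\in H^1_{\rm loc}(V\times(t_1,t_2))$ solve*
$$u_{tt}-\nabla\cdot(a\nabla u)+B_1(x)u_t+B_0(x)u=0,$$
*with bounded $B_0,B_1$ independent of time. If $u=0$ near $\{x_0\}\times(t_1,t_2)$, then $u=0$ where*
$$t_1+d_V(x,x_0)<t<t_2-d_V(x,x_0).$$

The theorem remains true when $u$ takes values in a separable Hilbert space and the $B_j(x)$ are uniformly bounded operators. Indeed, its proof rests on the inequality

$$\tau\|\mathcal Qe^{\tau\psi}u\|_{H^1_\tau}^2\le C\big\|\mathcal Qe^{\tau\psi}\big(u_{tt}-\nabla\cdot(a\nabla u)\big)\big\|^2+Ce^{-\delta\tau}\|e^{\tau\psi}u\|^2_{H^1_\tau},\qquad \mathcal Q=e^{\epsilon\partial_t^2/2\tau}.$$

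This inequality can be summed over the components of $u$ in an orthonormal basis. The operators $B_j(x)$ commute with $\mathcal Qe^{\tau\psi}$, so they are absorbed as in the scalar case. The rest of the proof deduces the vanishing of $u$ from the decay of $\mathcal Qe^{\tau\psi}u$, and applies to each component separately.

The vector valued version covers equations with memory, *provided that the equation holds in the whole past*.

**Lemma 6.** *Let $V$ be open and connected and let $b,p,K$ be bounded. Let $\phi\in H^1(V\times(-\infty,T))$ vanish for $t<0$ and solve $P\phi=0$ in $V\times(-\infty,T)$. If $\phi=0$ near $\{x_0\}\times(-\infty,T)$, then $\phi=0$ where $t<T-d_V(x,x_0)$.*

**Proof.** We may assume $T>0$. Let $Z(x,t)\in L^2(0,T)$ be the history, $Z(x,t)(\sigma)=\phi(x,t-\sigma)$. It solves

$$Z_{tt}+bZ_t+pZ+\mathcal B(x)Z=AZ,\qquad (\mathcal B(x)Z)(\sigma)=\int_0^{T-\sigma}K(x,s)Z(\sigma+s)\,ds .$$

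The operator $\mathcal B(x)$ is bounded and independent of $t$. We apply Theorem 5 and let $t_1\to-\infty$. ∎

## 4 Unique continuation for generic kernels

In this section $d\ge2$, and $\mathcal X$ is $\mathcal K$ or $\mathcal K_+$. The functions $\phi$ below vanish outside $\Omega$, so the values given to $b,p,K$ there are irrelevant.

The next result says that, generically, the equation in a short window of time suffices to enlarge a ball on which the whole past vanishes.

**Proposition 7.** *There exist $\Lambda_0>0$ and a dense $G_\delta$ set $\mathcal G\subset\mathcal X$ such that the following holds for every $M\in\mathcal G$, $x_0\in\mathbb R^d$, $t_0\in\mathbb R$ and $0<r<1$.*

*Let $\phi\in H^2(B(x_0,6r)\times(-\infty,t_0+\Lambda_0r))$ vanish for $t<0$, for $x\notin\Omega$ and for $x\in B(x_0,r)$. If $P\phi=0$ for $|t-t_0|<\Lambda_0r$, then $\phi=0$ on $B(x_0,2r)\times(-\infty,t_0)$.*

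The proof occupies Sections 4.1–4.3.

### 4.1 Reduction and choice of the perturbation

Let $\omega$ be a ball of radius $1/4$ whose center has norm $3/2$. We shall apply Lemma 4 to the two pairs

$$(\mathcal O,\mathcal O')=(B_4,B_3),\qquad (\mathcal O,\mathcal O')=(B_4\setminus\bar B_1,\ B_3\setminus\bar B_2).$$

The second set $\mathcal O$ is connected because $d\ge2$. Let $\Lambda$ be the larger of the two window lengths. The constants are not affected by rotations, nor by the change of variables $(x,t)\mapsto(x_1+rx,rt)$ with $r\le1$. This change of variables preserves the form of the equation and the two classes of kernels.

Consider, in the new variables, the following property of $M$.

> **(U)** Let $\phi\in H^2(B_4\times(-\infty,t_0+\Lambda))$ vanish for $t<0$, for $x\notin\Omega$ and for $x\in\omega$. If $P\phi=0$ for $|t-t_0|<\Lambda$, then $\phi=0$ on $B_1\times(0,t_0)$.

It suffices to prove that (U) holds on a dense $G_\delta$ set, for each fixed choice of $x_1,r,\omega$ and $t_0>0$. Indeed, we then intersect these sets over a countable dense family of choices and take $\Lambda_0=2\Lambda$. To get Proposition 7 we use $x_1$ close to $x_0+re$, where $e$ is any unit vector, and $\omega$ centered close to $x_0-re/2$.

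For an integer $\nu\ge1$, let $\mathcal F_\nu\subset\mathcal X$ be the set of the kernels for which some $\phi$ satisfies the hypotheses of (U) and

$$\|\phi\|_{H^2}\le1,\qquad \|\phi\|_{L^2(B_1\times(0,t_0))}\ge1/\nu . \tag{4.1}$$

By Rellich's theorem $\mathcal F_\nu$ is closed. Property (U) holds outside $\bigcup\mathcal F_\nu$. So we must prove that $\mathcal F_\nu$ has empty interior.

Suppose that it does not. By Lemma 3 its interior contains a Prony kernel $M_0$. Let $R_0$ be the resolvent kernel of $M_0$, extended by zero outside $\Omega$, and let $K_0$ be the corresponding kernel in (1.2). We perturb $R_0$ in many small grains, by a kernel which has a branch point.

Fix $\gamma>2|c|$, and let $\alpha$ be an admissible value of $\varrho$ in Lemma 4 for the pair $(B_4,B_3)$. Put

$$\kappa(t)=e^{-\gamma t-\sqrt{t+\alpha}} .$$

This function is completely monotone, and $\kappa(t)=\int_\gamma^\infty e^{-st}\,d\pi(s)$ for a positive measure $\pi$. Hence

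$$\rho(t)=\int_\gamma^\infty\frac{e^{-st}}{s(s+2c)}\,d\pi(s)$$

is smooth and completely monotone on $[0,\infty)$, and $\rho''-2c\rho'=\kappa$.

The function $\kappa$ is holomorphic off $(-\infty,-\alpha]$ and bounded for $\operatorname{Re}t>-\alpha$. Its restrictions to the upper and lower half planes have continuous extensions $\kappa^\pm$ to the real axis. The jump $[\kappa]=\kappa^+-\kappa^-$ vanishes for $t\ge-\alpha$, while

$$[\kappa](t)=-2i\,e^{-\gamma t}\sin\sqrt{-t-\alpha}\qquad(t<-\alpha).$$

Fix $\chi\in C_c^\infty(B_{1/4})$ with $\chi\ge0$ and $\int\chi=1$. Define

$$\chi_k(x)=\sum_{n\in\mathbb Z^d,\ |n|\le k-1}\chi(kx-n),\qquad R_k=R_0+e^{-k}\chi_k(x)\rho(t).$$

The support of $\chi_k$ is contained in the *grains* $B(n/k,1/(4k))$. These lie in $B_1$ and have disjoint closures. Moreover $\chi_k\to\mathbf 1_{B_1}$ weakly-$*$ in $L^\infty$.

By Lemma 3, the kernels $M_k$ which correspond to $R_k$ belong to $\mathcal X$ and converge to $M_0$. Their operators $P_k$ have uniformly convergent coefficients $b_k,p_k$, and the memory kernel

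$$K_k=K_0+e^{-k}\chi_k\kappa .$$

For large $k$ we have $M_k\in\mathcal F_\nu$. Let $\phi_k$ be corresponding functions which satisfy (4.1).

### 4.2 Analytic continuation towards the past

Take $\vartheta\in C_c^\infty(B_3)$, equal to $1$ near $\bar B_2$, and put $v_k=\vartheta\phi_k$. For $|t-t_0|<\Lambda$ we have

$$P_kv_k=G_k,\qquad G_k=-[A,\vartheta]\phi_k . \tag{4.2}$$

We apply Lemma 4 twice.

- In the ball, with $\varrho=\alpha$, it shows that $v_k$ extends from $(t_0-1,t_0+1)$ to a holomorphic function in $|t-t_0|<2$, with values in $H_0^1(B_4)$. The extension vanishes outside $B_3$.
- In the annulus we have $K_k=K_0$, so every large $\varrho$ is allowed. Hence $G_k$ extends from $(t_0-1,t_0+1)$ to an entire function with values in $L^2(B_4)$. From now on $G_k$ denotes this extension.

In both cases the bounds on compact sets are independent of $k$.

In the disc $|t-t_0|<1$, Eq. (4.2) persists by analytic continuation. There the memory integral is taken along $[0,t_0]\cup[t_0,t]$. We use the original $v_k$ on the first segment and its extension on the second.

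Now we continue $v_k$ to the half strip $\operatorname{Re}t\le t_0$, $0\le\operatorname{Im}t\le1/2$. Put $K_k^\pm=K_0+e^{-k}\chi_k\kappa^\pm$. For $|\zeta-t_0|<1$ and $\operatorname{Im}\zeta\ge0$, we solve the following equation for real $\sigma\le0$:

$$V_{\sigma\sigma}+b_kV_\sigma+p_kV-AV+\int_0^\sigma K_k^+(\sigma-s)V(s)\,ds=G_k(\zeta+\sigma)-\int_0^\zeta K_k^+(\zeta+\sigma-s)v_k(s)\,ds .$$

We impose the Dirichlet condition on $\partial B_4$, and the data $V=v_k(\zeta)$, $V_\sigma=v_k'(\zeta)$ at $\sigma=0$.

This is a wave equation with a locally bounded Volterra kernel, so it has a unique finite energy solution $V(\zeta,\sigma)$. The data and the right hand side are continuous in $\zeta$, and holomorphic for $\operatorname{Im}\zeta>0$. So the same is true of $V$.

By uniqueness, $V(\zeta,\sigma)=v_k(\zeta+\sigma)$ as long as $\zeta+\sigma$ stays in the disc. Using Cauchy's theorem to change the path in the last integral, and uniqueness again, we get

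$$V(\zeta,\sigma_0+\sigma)=V(\zeta+\sigma_0,\sigma)$$

whenever $\sigma_0\le0$ and $\zeta+\sigma_0$ is in the disc. So $V$ depends only on $\zeta+\sigma$, and defines the required continuation $v_k^+$. In the same way we construct $v_k^-$ in the lower half strip.

These functions have the following properties.

1. They are holomorphic in the open half strips and continuous up to the real axis. By the identity theorem, they vanish outside $B_3$.
2. By the energy estimate, $(v_k^\pm,\partial_tv_k^\pm)$ is bounded in $H_0^1\times L^2$ on compact subsets of the closed half strips, uniformly in $k$.
3. They have the same Cauchy data at $t_0$. For real $t\le t_0$ they satisfy

$$(\partial_t^2+b_k\partial_t+p_k-A)v_k^\pm+\int_{t_0}^tK_k^\pm(t-s)v_k^\pm(s)\,ds=G_k-\int_0^{t_0}K_k^\pm(t-s)v_k(s)\,ds . \tag{4.3}$$

### 4.3 The jump across the real axis

For real $t\le t_0$ we put

$$j_k=e^k(v_k^+-v_k^-),\qquad Y_k^\pm(t)=\int_0^{t_0}\kappa^\pm(t-s)v_k(s)\,ds+\int_{t_0}^t\kappa^\pm(t-s)v_k^\pm(s)\,ds .$$

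We subtract the two equations (4.3). Since $G_k$ and $K_0$ are entire, they have no jump, and we find

$$(\partial_t^2+b_k\partial_t+p_k-A)j_k+\int_{t_0}^tK_0(t-s)j_k(s)\,ds=-\chi_k\,(Y_k^+-Y_k^-), \tag{4.4}$$

with zero Cauchy data at $t_0$. By the energy estimate, $(j_k,\partial_tj_k)$ is bounded in $H_0^1\times L^2$ on bounded intervals.

The complement in $B_4$ of the closed grains is connected, since $d\ge2$. In this set Eq. (4.4) is homogeneous, and $j_k=0$ for $|x|>3$. We reverse time and apply Lemma 6 on arbitrarily long intervals. It shows that $j_k$ *vanishes outside the grains*. The Poincaré inequality in each grain then gives

$$\|j_k(t)\|_{L^2}\le\frac Ck\,\|\nabla j_k(t)\|_{L^2}\to0 .$$

Hence the left hand side of (4.4) tends to zero in the sense of distributions.

We pass to a subsequence along which $v_k\to v$ in $L^2(B_4\times(0,t_0))$. By Property 2 and the Ascoli theorem, we may also assume that $v_k^\pm$ converge in $L^2(B_4)$, locally uniformly in the closed half strips. The two limits agree on the real axis, because $v_k^+-v_k^-=e^{-k}j_k$. By Morera's theorem they form a single function $\tilde v$, holomorphic for $\operatorname{Re}t<t_0$, $|\operatorname{Im}t|<1/2$.

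Recall that $v(s)=0$ for $s<0$, and that $[\kappa](t-s)=0$ for $s\le t$. So, strongly in $L^2$ on bounded time intervals,

$$Y_k^+-Y_k^-\ \longrightarrow\ \int_t^{t_0}[\kappa](t-s)\big(v(s)-\tilde v(s)\big)\,ds .$$

Since $\chi_k\to\mathbf 1_{B_1}$ weakly-$*$, Eq. (4.4) shows that this limit vanishes for $x\in B_1$ and every $t<t_0$.

By Titchmarsh's theorem, convolution on a half line has no zero divisors. As $[\kappa]\not\equiv0$, we get

$$v=\tilde v\qquad\text{on }B_1\times(-\infty,t_0).$$

The right hand side is analytic in $t$, and the left hand side vanishes for $t<0$. Hence $v=0$ on $B_1\times(0,t_0)$. This contradicts (4.1), since $v_k=\phi_k$ on $B_1$. Proposition 7 is proved. ∎

### 4.4 Propagation from the boundary

Each application of Proposition 7 costs a time $\Lambda_0r$, much more than the travel time across the ball. But it shows that the source $P\phi$ vanishes in the past, and then Lemma 6 recovers the lost time. This gives a uniqueness theorem for sources of arbitrary shape.

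**Theorem 8.** *Let $M\in\mathcal G$, let $\Gamma$ be nonempty and open, and let $T,S,\varepsilon>0$. Let $\phi\in H^2(\Omega\times(-\infty,T))$ vanish for $t<0$ and satisfy $\phi=\partial_\nu\phi=0$ on $\Gamma\times(0,T)$. Suppose that $F=P\phi$ vanishes for*
$$x\in\Omega_S,\qquad T-\ell(x)-\varepsilon<t<T-\ell(x).$$
*Then $\phi$ and $F$ vanish for $x\in\Omega_S$, $t<T-\ell(x)$.*

**Proof.** Fix $x^*\in\Omega_S$ and $0<\delta<\varepsilon/7$. Join $\Gamma$ to $x^*$ by a path of length less than $\min\{S,\ell(x^*)+\delta\}$, which lies in $\Omega$ except for its initial point.

Let $O$ be a small ball around the initial point, with $O\cap\partial\Omega\subset\Gamma$. Extend $\phi$, $F$ and $\ell$ by zero to $O\setminus\Omega$. The extension of $\phi$ is of class $H^2$, and $P\phi=F$ still holds. Prolong the path backwards, by a length less than $\delta$, to a point $x_0\in O\setminus\bar\Omega$. If $\sigma$ is the length of the arc from $x_0$ to a point $x$ of the path, then

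$$\ell(x)\le\sigma\le\ell(x)+2\delta. \tag{4.5}$$

Choose $r<1$ so small that:

- $\Lambda_0r<\delta$ and $B(x_0,r)\cap\Omega=\emptyset$;
- the balls $B(x,6r)$ centered on the path lie in $(\Omega\cup O)\cap\{\ell<S\}$;
- the radii of these balls have travel time less than $\delta$.

Choose points $x_0,x_1,\dots,x_J=x^*$ on the path, so that the arc from $x_k$ to $x_{k+1}$ lies in $B(x_k,r)$. Let $\sigma_k$ be the arc length at $x_k$ and put $T_k=T-\delta-\sigma_k$. By (4.5) and the hypothesis on $F$,

$$F=0\qquad\text{on }B(x_k,6r)\times(T_k-3\delta,T_k). \tag{4.6}$$

We prove by induction that

$$F=0\ \text{ on }B(x_k,r)\times(-\infty,T_k),\qquad \phi=0\ \text{ near }\{x_k\}\times(-\infty,T_k). \tag{4.7}$$

This is clear for $k=0$. Suppose that it holds for $k$. Lemma 6 gives $\phi=0$ on $B(x_k,r)\times(-\infty,T_k-\delta)$. By (4.6), Proposition 7 applies with $t_0=T_k-2\delta$. So $\phi$, and hence $F$, vanishes on $B(x_k,2r)\times(-\infty,T_k-2\delta)$.

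Using (4.6) again, we get $F=0$ on $B(x_k,2r)\times(-\infty,T_k)$. Now we apply Lemma 6 in $B(x_k,2r)$, starting from the second assertion of (4.7). It gives $\phi=0$ near $\{x_{k+1}\}\times(-\infty,T_{k+1})$. Since $B(x_{k+1},r)\subset B(x_k,2r)$, this is (4.7) for $k+1$.

Finally, $T_J\ge T-\ell(x^*)-3\delta$, and $\delta$ is arbitrary. So $\phi$ vanishes in the stated region, and then so does $F=P\phi$. ∎

## 5 Sharp control time

### 5.1 Generic kernels

**Proof of Theorem 1.** (a) Let $g_0,\dots,g_N\in L^2(\Omega_T)$, extended by zero, satisfy

$$\sum_{k=0}^N\int_\Omega g_k\,\partial_t^kw(T)\,dx=0$$

for every control. Delaying the control, we see that the same equality holds at every time $t\le T$.

Let $0<\delta<T/2$, take a nonzero $\zeta\in C_c^\infty(0,\delta)$, and put $F=\sum_kg_k(x)\zeta^{(k)}(t)$. Then the left hand side of (1.3) vanishes for every $f$. So the solution $\phi$ of $P\phi=F$ has $\partial_\nu\phi=0$ on $\Gamma\times(0,T)$.

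Theorem 8, with $S=T-2\delta$ and $\varepsilon=\delta$, gives $F=0$ on $\Omega_{T-2\delta}\times(0,\delta)$. The functions $\zeta^{(k)}$ are linearly independent, and $\delta$ is arbitrary. Hence every $g_k$ is zero, which proves density.

The set $\{\ell=L\}$ has measure zero, because $a|\nabla\ell|^2=1$ almost everywhere. So for $T\ge L$ the pairs $(w(T),w_t(T))$ are dense in $L^2(\Omega)^2$, hence in $L^2(\Omega)\times H^{-1}(\Omega)$. For $T<L$ they all vanish on the nonempty open set $\{\ell>T\}$.

(b) Let $g\in L^2(Q)$, extended by zero, be orthogonal to every solution. Let $\zeta\in C_c^\infty(0,\varepsilon/2)$, and let $F$ be the time convolution of $g(x,T-t)$ with $\zeta$. As above, $\partial_\nu\phi=0$ on $\Gamma\times(0,T)$.

Moreover $F$ vanishes for $t<0$ and for $t>T-\ell(x)-\varepsilon/2$. Theorem 8, with $S=T$ and $\varepsilon/2$ in place of $\varepsilon$, gives $F=0$. Letting $\zeta$ approach the Dirac mass, we get $g=0$. ∎

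**Remark 9.** The restrictions in Theorem 1 are needed.

- It does not hold for every kernel. For $M=0$, statement (a) fails for $N=1$ when $L\le T<2L$. It fails for $N=2$ at every time, since $w_{tt}=2cw_t+Aw$.
- We cannot take $\varepsilon=0$ in (b). The limits would then solve $Pw=0$ in $\Omega\times(-\infty,T)$.
- It does not hold for a string controlled at one end. Without memory, the map from the adjoint data to the boundary trace in $L^2(0,2L)$ is Fredholm. Memory adds a compact operator. So for $T<2L$ an infinite dimensional space of data has zero trace on $(0,T)$, whatever the smooth kernel.

### 5.2 An elastic body with small inclusions

We now assume the hypotheses of Theorem 2. Suppose that $(\phi_0,\phi_1)\in H_0^1(\Omega)\times L^2(\Omega)$ annihilates the reachable pairs $(w_t(T),w(T))$. Let $\phi$ be the finite energy solution of

$$P\phi=\phi_0\,\delta'(t)+\phi_1\,\delta(t),\qquad \phi=0\ \text{ on }\partial\Omega .$$

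We apply (1.3) to the time mollifications of $\phi$. It follows that the extension of $\phi$ by zero solves the equation across $\Gamma$ for $t<T$. Outside the inclusions this is the wave equation.

An inclusion which is surrounded by material at rest for a short time has never moved:

**Lemma 10.** *Let $B=B(x_*,\epsilon)$ be one of the inclusions, and let $B(x_*,2\epsilon)\subset\Omega$ meet no other inclusion. Suppose that $\phi=0$ for $\epsilon<|x-x_*|<2\epsilon$ and $t_1<t<t_2$, where $t_1\ge0$ and $t_2-t_1>2\epsilon$. Then $\phi=0$ on $B\times(0,t_2)$.*

The proof is in Appendix 6.2.

**Proof of Theorem 2.** Put $\eta=(T-L)/10$. Fix an integer $J\ge(L+\eta)/\eta$ and let $h=\eta/(4J)$. Given $X$, take $\epsilon<h/4$ so small that:

- the balls of radius $3\epsilon$ centered on $X$ are disjoint and contained in $\Omega$;
- every path can be diverted around the inclusions with an increase of length at most $h$.

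The second condition can be met because $d\ge2$ and $X$ is finite.

Fix $x_*\in X$. Join a point just outside $\Gamma$ to $x_*$, through $\Gamma$, by a path of length $l\le L+\eta$. Divide it into $J$ equal arcs; we may assume that the part outside $\Omega$ lies in the first one. Replace each inner division point by a point of $X$ at distance at most $h$.

We obtain inclusions $D_1,\dots,D_J$, the last one centered at $x_*$. Let $D_0$ be a small ball outside $\Omega$, around the starting point. From the center of $D_k$, every point of the shell around $D_{k+1}$ can be reached by a path which avoids the other inclusions and has length at most $l/J+4h\le2\eta$.

Put $T_k=T-k(l/J+4h)$, so that $T_k\ge8\eta$. We claim that $\phi=0$ on $D_k\times(0,T_k)$. This is clear for $k=0$. If it holds for $k$, then for $t<T_k$ the wave equation holds also across $D_k$. Theorem 5 gives $\phi=0$ in the shell around $D_{k+1}$ for $2\eta<t<T_{k+1}$. Lemma 10 then gives the claim for $k+1$.

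Since $x_*$ is arbitrary, $\phi=0$ on $D\times(0,8\eta)$. So $\phi$ solves the wave equation in $\Omega\times(0,8\eta)$, and by Theorem 5 it vanishes for $h<t<8\eta-h$. Conservation of energy gives $\phi_0=\phi_1=0$. ∎

## 6 Appendix: proofs

### 6.1 The proof of Lemma 3

The map $M\mapsto R$ is an involution, and it is continuous by the standard estimates for Volterra equations.

Let $\mathcal N=1+\int_0^tM$. The Laplace transforms are related by $1+\hat R=1/(s\hat{\mathcal N})$. A nonzero function $g$ is a Stieltjes function if and only if $1/(sg)$ is one [SSV, Ch. 7]. With Bernstein's theorem, this gives the characterization of $\mathcal K_+$.

Polynomials in $e^{-t}$ with smooth coefficients are dense in $\mathcal K$, by the Weierstrass theorem.

Now let $R(x,\cdot)$ be completely monotone for every $x$. We compose $R$ with a smooth map, close to the identity, which sends $\bar\Omega$ into $\Omega$. Then we mollify in $x$ with a nonnegative function, and replace the integral by a Riemann sum. This approximates $R$ in $\mathcal K$ by finite sums $\sum\beta_i(x)R(x_i,t)$ with smooth $\beta_i\ge0$.

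Each $R(x_i,\cdot)$ is the Laplace transform of a positive measure with finite moments of every order. We truncate this measure and approximate it by a positive measure with finite support. ∎

### 6.2 The proof of Lemma 10

Let $x_*=0$. In $B$, the Laplace symbol of $P$ is $\mu(s)-\Delta$, where

$$\mu(s)=s^2\Big(1+\sum_{j=1}^n\frac{r_j}{s+\gamma_j}\Big)=s^2+bs+p+\sum_{j=1}^n\frac{k_j}{s+\gamma_j},\qquad k_j=r_j\gamma_j^2>0 .$$

*The inclusion is at rest at time $t_2$.* Put $v=\mathbf 1_B\phi$ and $z_j=e^{-\gamma_jt}\star v$. For $t_1<t<t_2$ we have, in the whole of $\mathbb R^d$,

$$v_{tt}+bv_t+pv+\sum k_jz_j=\Delta v,\qquad z_j'=v-\gamma_jz_j .$$

Let $e$ be a real unit vector and let $\xi^2=\mu(s)$. A direct computation shows that

$$Y(t)=\int e^{\xi\,e\cdot x}\Big(v_t+(s+b)v-\sum_j\frac{k_jz_j}{s+\gamma_j}\Big)dx$$

satisfies $Y'=sY$ on $(t_1,t_2)$.

For large $|s|$ there are two holomorphic branches $\xi=\pm s+O(1)$, and on each of them $|Y(t_i)|\le C|s|e^{\epsilon|\operatorname{Re}s|}$ for $i=1,2$. At the midpoint $t_*$ of the interval we get

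$$|Y(t_*)|\le C|s|e^{-\delta|\operatorname{Re}s|},\qquad \delta=\tfrac12(t_2-t_1)-\epsilon>0 .$$

So $Y(t_*)$ has at most a pole at $s=\infty$, and it decays exponentially along the real axis. Hence it vanishes identically on both branches.

The even part of $Y$ in $\xi$, and its odd part divided by $\xi$, are holomorphic functions of $s\notin\{-\gamma_j\}$. Therefore $Y(t_2)=0$ whenever $\xi^2=\mu(s)$.

For all but finitely many $\xi$, this equation has $n+2$ distinct roots $s$. For fixed $\xi$, the product $Y(t_2)\prod_j(s+\gamma_j)$ is a polynomial in $s$ of degree at most $n+1$. So it is zero. Taking $\xi$ imaginary, we see that $v$, $v_t$ and all the $z_j$ vanish at time $t_2$.

*The inclusion has never moved.* It follows that the entire function $U(s)=\int_0^{t_2}e^{-st}\phi(t)\,dt$, with values in $L^2(B)$, satisfies

$$(\mu(s)-\Delta)U(s)=s\phi_0+\phi_1\qquad\text{in }B. \tag{6.1}$$

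For large $z$, the equation $\mu(s)=z$ has $n$ roots $s_j(z)$ which are close to $-\gamma_j$ and holomorphic in $1/z$. For $j\ge3$, let $W(z)$ be the second divided difference of $U$ at $s_1(z),s_2(z),s_j(z)$.

The right hand side of (6.1) is affine in $s$, so $\Delta W=zW$. Since $W$ is holomorphic at $z=\infty$, a comparison of the leading Taylor coefficients gives $W=0$.

Consider the $n+2$ germs of roots of $\mu(s)=z$ at a large regular value. Call a set of germs *aligned* if, for every nearby $z$, the function $U$ agrees with an affine function of $s$ on these roots. We have just found an aligned set with $n$ elements. Two aligned sets with two common elements have an aligned union. The monodromy group is transitive on the roots, and it preserves alignment because $U$ is single valued.

Let $\Sigma$ be a maximal aligned set with at least $n$ elements, and suppose that it does not contain every root. Then it has distinct images under the monodromy group, and any two of them share at most one element. So $2|\Sigma|-1\le n+2$, which forces $n=|\Sigma|=3$. The complements of the images are then disjoint pairs, and by transitivity they cover the five roots. This is impossible.

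So all the roots are aligned. For large $|s|$, with $s_j=s_j(\mu(s))$, we get

$$U(s)=U(s_1)+(s-s_1)\,\frac{U(s_2)-U(s_1)}{s_2-s_1}=O(|s|).$$

Hence $U$ is a polynomial. It tends to zero as $s\to+\infty$, so $U=0$. This gives $\phi=0$ on $B\times(0,t_2)$. ∎
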